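# TailSFT under Misspecification: Filtered Fine-Tuning Suppresses Error Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised fine-tuning is sensitive to data that the model cannot represent: with responses of $H$ tokens, an $\varepsilon$ fraction of such examples can cause error of order $H\varepsilon$. TailSFT (Malladi et al., 2026) drops the $k$ sequences in each batch that have improved most over the base model, which looks like the opposite of outlier removal. We show that it nevertheless suppresses this effect. Let $B$ bound the log-likelihood ratio between a good model in the class and the base model. With a tuned batch size, TailSFT amplifies that model's squared Hellinger error by a worst-case factor of $\Theta(B+H^{1/(k+1)})$. Monotone objectives that ignore the base model, and objectives that consult it token by token, pay $\Omega(H)$ even when $B=1$. For autoregressive linear models, reweighting the retained sequences gives a polynomial-time proper learner with factor $O(\sqrt B)$. This sharpens the best known dimension-free factor, $O(\sqrt H)$, and is optimal unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

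## 1 Introduction

Datasets for supervised fine-tuning (SFT) contain examples that no model in the class explains. Cross-entropy gives these examples great influence. A model can gain order $H$ nats on one response of $H$ tokens, and will accept a worse fit on order $H$ ordinary examples in exchange. Rohatgi et al. (2025) prove that this *error amplification* affects every next-token objective. Jiang et al. (2026) reduce the factor to $\sqrt H$ for binary autoregressive linear models, and show that efficient proper learners cannot do better in the worst case.

Fine-tuning has a resource that these results do not use: a base model that is already close to the target. TailSFT (Malladi et al., 2026) uses it to rank each batch by loss reduction, and trains only on the sequences that have improved least. Its existing analysis concerns clean data and an unrestricted model. With imperfect data there is reason for concern, since objectives that emphasize hard examples are known to be sensitive to outliers (Zhai et al., 2021). We therefore ask:

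<p align="center"><i>Does training on the tail magnify the errors in the SFT data, or suppress them?</i></p>

**Contributions.** To pull the model away from a good solution, a few outliers must each offer a large gain. When the good solution is close to the base model, these are the sequences that TailSFT drops.

1. We prove an oracle inequality for TailSFT over arbitrary model classes and data distributions, with amplification factor $O(B+H^{1/(k+1)})$ (Theorem 1). Dropping one sequence per batch replaces $H$ by $\sqrt H$, and dropping $\log H$ replaces it by a constant.
2. We show that both terms are tight. We also show that the factor returns to $\Omega(H)$ without the base model, or with token-level filtering (Theorem 2).
3. We combine the filter with gradient reweighting to obtain the factor $O(\sqrt B)$ in polynomial time, for linear models over any vocabulary (Theorem 3). Here $B=O(H)$ always holds, so the $\sqrt H$ factor is the special case of an uninformative base model.

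**Broader outlook.** For efficient fine-tuning, the cost of imperfect data depends on how far the model must move from its initialization, which can be much less than the length of a response.

## 2 Preliminaries on Misspecification

**Notation and setting.** We observe $n$ independent examples $z=(x,y)\sim P$, where $y\sim\pi_{\rm D}(\cdot\mid x)$ has $H$ tokens. We write $\widehat{\mathbb E}$ for the sample average. The policy $\pi_{\rm D}$ need not lie in the model class $\Pi$. The base model $\pi_0$ is positive on the support of $P$, and the *improvement* of $\pi$ on $z$ is
$$r_\pi(z)=\log\frac{\pi(y\mid x)}{\pi_0(y\mid x)}.$$
Let $L\ge2$ bound $r_\pi(z)$ from above for all $\pi\in\Pi$ and all $z$ in the support. The largest base-model loss is such a bound, so typically $L=O(H)$.

Our running example is the *autoregressive linear class*
$$\pi_\theta(a\mid x,y_{<h})\propto\pi_0(a\mid x,y_{<h})\exp\langle\theta,\phi(x,y_{<h},a)\rangle,\qquad\theta\in\Theta\subset\mathbb R^d.$$
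Here $\Theta$ is compact and convex, $\|\theta\|,\|\phi\|\le U$ with $U\ge1$, and $|\langle\theta,\phi\rangle|\le R$ for a constant $R$. We take $L=\max(2,2RH)$, which bounds $|r_{\pi_\theta}|$. Algorithms can evaluate $\pi_0$ and $\phi$ and project onto $\Theta$. A learner is *proper* if it outputs a member of $\Pi$.

**Error and coverage.** We measure error by the squared Hellinger distance
$$\mathrm{Hel}(\pi)=2-2\,\mathbb E_P\sqrt{\pi/\pi_{\rm D}}.$$
For $N>1$, Markov's inequality shows that it controls the coverage profile of Chen et al. (2026):
$$\mathrm{Cov}_N(\pi):=P(\pi_{\rm D}/\pi\ge N)\le\frac{\mathrm{Hel}(\pi)}{(1-N^{-1/2})^2}.\tag{1}$$

**Definition 1 (Comparator).** For $B\ge1$, a policy $\bar\pi\in\Pi$ is an *$(\varepsilon,B)$-comparator* if $\mathrm{Hel}(\bar\pi)\le\varepsilon$ and $\mathbb E_P(|r_{\bar\pi}|-B)_+\le\varepsilon$.

The second condition concerns a single policy, and it holds whenever $|r_{\bar\pi}|\le B$. The KL-regularized optimum for a reward in $[0,1]$ at temperature $\beta$ has $|r_{\bar\pi}|\le1/\beta$. Similarly, let $\pi^\star$ be $\pi_0$ conditioned on success, as in Malladi et al., with success probability at least $p$. Then $\bar\pi=(1-\varepsilon)\pi^\star+\varepsilon\pi_0$ has $|r_{\bar\pi}|\le\log(1/\min(p,\varepsilon))$. Neither bound involves $H$.

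## 3 TailSFT: Filtering for Robustness

### 3.1 The TailSFT Objective

TailSFT draws a batch of $b$ examples, drops the $k$ with the largest improvement, and takes a cross-entropy step on the rest. Let $\gamma=k/b<1$. Up to the step size, this is stochastic gradient ascent on
$$J_n(\pi)=\binom nb^{-1}\sum_{I\subseteq[n],\,|I|=b}\frac1b\Big(\text{sum of the $b-k$ smallest values of }r_\pi(z_i),\ i\in I\Big).$$
Its expectation is the population objective $J(\pi)$. For the linear class both objectives are concave, because the sum of the smallest values is a minimum of concave functions.

Our bounds involve the function
$$\Psi(u)=\tfrac1b\,\mathbb E\,(\mathrm{Bin}(b,u)-k)_+.$$
This is the weight left on a set of mass $u$ if its members are always dropped first. It is increasing and convex, with $\Psi(0)=0$ and $\Psi(1)=1-\gamma$. For $k\ge1$, the inequality $(j-k)_+\le\binom j{k+1}$ gives
$$\Psi(u)\le\frac1b\binom b{k+1}u^{k+1}\le u\,(eu/\gamma)^k.\tag{2}$$
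Standard SFT is the case $k=0$, where $\Psi(u)=u$.

### 3.2 Warm-Up: Contaminated Data

We first bound how much worse than the base model outliers can make the fine-tuned model.

**Proposition 1.** *Let $P=(1-\varepsilon)P^\circ+\varepsilon Q$, with $Q$ arbitrary. Every $\pi\in\Pi$ with $J(\pi)\ge J(\pi_0)=0$ satisfies*
$$\mathbb E_{P^\circ}\log\frac{\pi_0}{\pi}\le\frac{L\,\Psi(\varepsilon)}{(1-\gamma)(1-\varepsilon)}.$$

**Proof.** Any rule for dropping $k$ examples gives an upper bound on $J$. Drop the draws from $Q$ first, and then uniformly chosen clean examples. This yields
$$0\le J(\pi)\le(1-\gamma-\Psi(\varepsilon))\,\mathbb E_{P^\circ}r_\pi+L\Psi(\varepsilon).$$
Convexity gives $\Psi(\varepsilon)\le(1-\gamma)\varepsilon$, and the claim follows. ∎

For example, take $L=1000$ and $\varepsilon=1\%$. The bound for standard SFT is about 10 nats per response. For $b=8$ and $k=2$, a configuration used by Malladi et al., it is below 0.01.

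### 3.3 Theoretical Analysis

We now compete with the best model in the class. The informal statements take $L=O(H)$.

**Theorem 1 (Informal).** *Suppose an $(\varepsilon,B)$-comparator exists. For each $k\ge1$, TailSFT with batch size $b\asymp k/(\varepsilon H^{1/(k+1)})$ satisfies*
$$\mathbb E\,\mathrm{Hel}(\hat\pi)\lesssim\big(B+H^{1/(k+1)}\big)\,\varepsilon+\frac{\log|\Pi|}n.$$

The exponent balances two costs. Dropping good examples costs $O(\gamma)$. The large gains on outliers count only when more than $k$ of them share a batch, which costs about $H\varepsilon(\varepsilon/\gamma)^k$. The number of dropped sequences therefore matters even at a fixed filtering fraction. Appendix B has the formal statement and proof.

**Theorem 2 (Informal).** *The following hold with unlimited data, for linear classes with $d\le2$.*

1. *TailSFT can incur error $\Omega((B+H^{1/(k+1)})\varepsilon)$ simultaneously for all batch sizes $b\ge2k$.*
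2. *Any monotone function of the distribution of sequence losses can incur error $\Omega(H\varepsilon)$ with $B=1$.*
3. *So can any function of the pooled token probabilities under $\pi$ and $\pi_0$.*

The second claim covers absolute and quantile filtering, the two alternatives considered by Malladi et al., as well as trimming the largest losses. The third covers token-level filtering against the base model, at a fixed threshold or a population quantile. Appendix C has the details.

**Connections to prior work.** The order-statistic form of $J_n$ follows Ordered SGD (Kawaguchi and Lu, 2020). The $\rho$-estimator (Baraud and Birgé, 2018) attains a constant factor without a base model, but requires a min-max optimization over the class (Rohatgi et al., 2025). Our lower bounds adapt the rare-prompt constructions of Rohatgi et al. and Jiang et al., and the third claim shows that a token-level barrier persists when a good base model is available. Appendix A discusses further work.

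## 4 Optimal Amplification for Efficient Learners

Jiang et al. reweight gradients under a second-moment constraint and add $\tau$ times the SFT gradient. The two parts cost $\varepsilon/\tau$ and $\tau H\varepsilon$. We follow this design, but restrict both parts to the sequences that TailSFT retains, which lowers the second cost to $\tau B\varepsilon$. The retained set depends on entire responses, so the restricted gradients are no longer martingales. We handle this with a likelihood inequality that holds for all data-dependent weights at once.

For the linear class, define
$$G_\theta(z)=-\nabla_\theta\log\pi_\theta(y\mid x),\qquad A(z)=\sum_{h=1}^H\mathrm{Var}_{a\sim\pi_0(\cdot\mid x,y_{<h})}\big[\phi(x,y_{<h},a)\big],$$
where $\mathrm{Var}$ denotes the covariance matrix.

**Algorithm 1 (Reweighted TailSFT).** Given $\varepsilon\le1/60$ and $B$, set
$$k=\lceil\log L\rceil,\quad b=\Big\lfloor\frac k{30\varepsilon}\Big\rfloor,\quad\tau=B^{-1/2},\quad K=e^{2R},\quad c=84K^3,\quad\lambda=\frac\varepsilon{8U^2}.$$
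Starting from any $\theta\in\Theta$, repeat the steps below, and return a uniformly random iterate.

1. Rank the examples by $r_{\pi_\theta}$. Let $s_i$ be the probability that TailSFT retains example $i$ in a random batch containing it.
2. Find $M\succeq0$ such that the weights $\omega=1/(1+G_\theta^\top MG_\theta)$ satisfy
$$\widehat{\mathbb E}[s\omega G_\theta G_\theta^\top]\preceq c\,\widehat{\mathbb E}[sA]+2\lambda I,\tag{3}$$
$$c\,\widehat{\mathbb E}[s\operatorname{tr}(MA)]+\lambda\operatorname{tr}M\le\widehat{\mathbb E}[s(1-\omega)]+\lambda.\tag{4}$$
3. Take a projected descent step along $g=\widehat{\mathbb E}[s(\omega+\tau)G_\theta]$.

Conditions (3) and (4) are approximate optimality conditions for a concave program.

**Theorem 3.** *Suppose the linear class contains an $(\varepsilon,B)$-comparator. With $n=\widetilde O(d^2/\varepsilon)$ examples, Algorithm 1 returns $\hat\theta\in\Theta$ with*
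$$\mathbb E\,\mathrm{Hel}(\pi_{\hat\theta})=O\big(e^{8R}\sqrt B\,\varepsilon\big).$$
*Its running time is polynomial in $d$, $H$, $U$, $1/\varepsilon$ and the vocabulary size.*

**Corollary 1.** *Let $B(\theta)=\max(1,\sup_z|r_{\pi_\theta}(z)|)$, with $z$ ranging over the support of $P$. Given only $\delta>0$, a proper learner running in time polynomial in $1/\delta$ and the problem parameters achieves, with probability $9/10$,*
$$\mathrm{Hel}(\hat\pi)\le\delta+C_R\inf_{\theta\in\Theta}\sqrt{B(\theta)}\;\mathrm{Hel}(\pi_\theta).$$
*Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the function $\sqrt B$ cannot be replaced by any function that is $o(\sqrt B)$.*

The hardness statement follows directly from the lower bound of Jiang et al. Both results are proved in Appendix D.

## 5 Discussion

Filtering relative to the base model was designed to preserve coverage, and it also controls error amplification. The results have several limits.

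- The bound $B$ must account for the outliers. If the desired update makes them exponentially less likely in $H$, then $B$ is of order $H$ and TailSFT can stall.
- Theorem 1 needs a small filtering fraction. For a constant fraction we prove only Proposition 1.
- Responses of unequal length can be padded, which amounts to ranking by total improvement. We do not analyze ranking by length-normalized improvement.
- Theorem 3 improves the dimension-free factor of Jiang et al. Their algorithm needs fewer samples, and also attains the factor $O(d)$.

## A Additional Related Work

**Trimming and reference losses.** Robust training usually removes large losses (Awasthi et al., 2022; Haddock et al., 2026) or outlying gradients (Diakonikolas et al., 2019). TailSFT trims the opposite end of the loss ranking, which preserves convexity. Seo and Kim (2012) delete the largest likelihood terms to avoid spurious fits of normal mixtures. Baseline losses are subtracted in distributionally robust language modeling (Oren et al., 2019) and in data selection (Mindermann et al., 2022; Lin et al., 2024). These works do not study amplification in the sequence length.

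**Likelihood under misspecification.** Xu et al. (2026) obtain horizon-free factors against a KL benchmark, which can itself exceed the Hellinger benchmark by a factor of order $H$. Lemma B.2 uses the truncated likelihood ratios of Wong and Shen (1995) and the same typical set as Jiang et al. The program in step 2 of Algorithm 1 is modeled on the logarithmic dual cost in the analysis of Jiang et al.

## B Theoretical Analysis: An Oracle Inequality for TailSFT

A *sub-policy* is a function $\nu(y\mid x)\ge0$ with $\sum_y\nu(y\mid x)\le1$. We define $\mathrm{Hel}(\nu)\ge0$ by the same formula as for policies. For a class $\mathcal P$ of sub-policies, let $\mathcal N(\mathcal P,\alpha)$ be the size of the smallest subset that approximates every $\log\nu$ within $\alpha$ on the support of $P$. Set
$$\mathrm{stat}(\mathcal P)=\inf_{\alpha\ge0}\Big\{\frac{2\log\mathcal N(\mathcal P,\alpha)}n+2\alpha\Big\}.$$

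**Theorem 1 (Formal).** *Let $1\le k<b\le n$, and let $\bar\pi$ be an $(\varepsilon,B)$-comparator. If $\hat\pi\in\Pi$ satisfies $\mathbb E[J_n(\bar\pi)-J_n(\hat\pi)]\le\delta$, then*
$$\mathbb E\,\mathrm{Hel}(\hat\pi)\le52B\varepsilon+10\gamma+2L\Psi(4\varepsilon)+2\,\mathrm{stat}(\Pi)+2\delta.$$
*If $\gamma_0=11\varepsilon L^{1/(k+1)}\le\frac12$ and $b=\lfloor k/\gamma_0\rfloor$, the second and third terms sum to at most $228\,L^{1/(k+1)}\varepsilon$.*

When $\gamma_0>\frac12$, the informal bound holds trivially because $\mathrm{Hel}\le2$. For the linear class, $\mathrm{stat}(\Pi)=\widetilde O(d/n)$, and averaging $T$ projected TailSFT iterates gives $\delta=O(U^2H/\sqrt T)$.

### B.1 Proof of Theorem 1

We first bound the objective using an idealized filter that drops outliers first. We then show that the remaining likelihood still controls the Hellinger distance.

Write $\bar r=r_{\bar\pi}$. Call $z$ *typical* if it lies in $\mathcal T=\{\bar\pi\ge\pi_{\rm D}/4\}$, and let $\hat q$ be the fraction of atypical examples in the sample. By (1), $\mathbb E\hat q=P(\mathcal T^c)\le4\varepsilon$.

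**Lemma B.1 (Exchanging filters).** *There are weights $w\in[0,1]^n$ with $\widehat{\mathbb E}[1-w]=\gamma$, and a random variable $\widehat\Psi$ with $\mathbb E\widehat\Psi\le\Psi(4\varepsilon)$, such that for all $\pi\in\Pi$,*
$$J_n(\pi)-J_n(\bar\pi)\le\widehat{\mathbb E}\Big[\mathbf 1_{\mathcal T}\,w\log\frac\pi{\bar\pi}\Big]+L\widehat\Psi+2B\hat q+\widehat{\mathbb E}(|\bar r|-B)_+.$$

**Proof.** Fix a batch with $j$ atypical examples, and let $\bar F$ be its $k$ examples with the largest $\bar r$. Form a set $F$ from $\min(j,k)$ atypical examples and $(k-j)_+$ typical members of $\bar F$. Let $S$ be the set of typical examples outside $F$, and let $\bar S$ be the complement of $\bar F$ in the batch.

Every member of $\bar S\setminus S$ is atypical. The set $S\setminus\bar S$ lies in $\bar F\setminus F$, so it has at most $k-(k-j)_+\le j$ members. Hence $|S\triangle\bar S|\le2j$.

The sum of the $b-k$ smallest values of $r_\pi$ is at most
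$$\sum_{i\notin F}r_\pi(z_i)\le\sum_{i\in S}r_\pi(z_i)+L(j-k)_+.$$
The corresponding sum for $\bar\pi$ is
$$\sum_{i\in\bar S}\bar r(z_i)\ge\sum_{i\in S}\bar r(z_i)-2jB-\sum_i(|\bar r(z_i)|-B)_+.$$
Subtract, divide by $b$, and average over batches. The weight $w_i$ is the fraction of batches containing $i$ in which $i\notin F$, and $\widehat\Psi$ is the average of $(j-k)_+/b$. ∎

**Lemma B.2 (Likelihood after deletion).** *Fix a class $\mathcal P$ of sub-policies. There is a random variable $\Delta$ with $\mathbb E\Delta\le17\varepsilon+\mathrm{stat}(\mathcal P)$ such that, for all $\nu\in\mathcal P$ and all $w\in[0,1]^n$,*
$$\widehat{\mathbb E}\Big[\mathbf 1_{\mathcal T}\,w\log\frac\nu{\bar\pi}\Big]\le-\tfrac12\mathrm{Hel}(\nu)+5\,\widehat{\mathbb E}[\mathbf 1_{\mathcal T}(1-w)]+\Delta.$$

**Proof.** Let $u=\nu/\pi_{\rm D}$, $v=\bar\pi/\pi_{\rm D}$ and $m=\widehat{\mathbb E}[\mathbf 1_{\mathcal T}(1-w)]$. Define
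$$f_\nu=\log\max(u,\tfrac1{16})\ge\log u,\qquad\bar f=2(v^{-1/2}-1)\ge\log(1/v).$$
Since $f_\nu\ge-3$ and $\bar f\ge-2$, the left side of the claim is at most
$$\widehat{\mathbb E}f_\nu+3(m+\hat q)+\widehat{\mathbb E}[\mathbf 1_{\mathcal T}\bar f]+2m.$$
The inequality therefore holds with
$$\Delta=\sup_{\nu\in\mathcal P}\big\{\widehat{\mathbb E}f_\nu+\tfrac12\mathrm{Hel}(\nu)\big\}+\widehat{\mathbb E}[\mathbf 1_{\mathcal T}\bar f]+3\hat q.$$

To bound its mean, note that $\mathrm{Hel}(\nu)=\mathbb E(\sqrt u-1)^2+(1-\mathbb Eu)$, and both terms are nonnegative. For $t\ge0$,
$$\max(t,\tfrac14)\le1+\tfrac12(t^2-1)-\tfrac14(t-1)^2.$$
Thus $\mathbb Ee^{f_\nu/2}\le1-\mathrm{Hel}(\nu)/4$. By independence,
$$\mathbb E\exp\Big(\tfrac n2\big[\widehat{\mathbb E}f_\nu+\tfrac12\mathrm{Hel}(\nu)\big]\Big)\le1.$$
By Jensen's inequality, the maximum of the bracket over an $\alpha$-cover has mean at most $2\log\mathcal N/n$. Passing to the cover changes each of $f_\nu$ and $\mathrm{Hel}(\nu)$ by at most $\alpha$. The supremum in $\Delta$ therefore has mean at most $\mathrm{stat}(\mathcal P)$.

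On $\mathcal T$ we have $t=\sqrt v\ge\frac12$, so
$$\bar f+v-1=(t-1)^2(t+2)/t\le5(t-1)^2.$$
Since $1-v>0$ outside $\mathcal T$,
$$\mathbb E[\mathbf 1_{\mathcal T}\bar f]\le5\,\mathbb E(\sqrt v-1)^2+\mathbb E(1-v)\le5\varepsilon.$$
Finally, $3\,\mathbb E\hat q\le12\varepsilon$. ∎

**Proof of Theorem 1.** For any fixed class $\mathcal P\supseteq\Pi$, define
$$E_0=\Delta+5\gamma,\qquad E_1=E_0+L\widehat\Psi+2B\hat q+\widehat{\mathbb E}(|\bar r|-B)_+.$$
The two lemmas give, for all $\pi\in\Pi$,
$$J_n(\pi)-J_n(\bar\pi)\le E_1-\tfrac12\mathrm{Hel}(\pi),\qquad\mathbb EE_1\le26B\varepsilon+5\gamma+L\Psi(4\varepsilon)+\mathrm{stat}(\mathcal P).\tag{5}$$
Taking $\mathcal P=\Pi$ and $\pi=\hat\pi$ proves the first statement. For the stated batch size, $\gamma_0\le\gamma\le2\gamma_0$. Since $4e\le11$, inequality (2) gives $L\Psi(4\varepsilon)\le4\varepsilon L^{1/(k+1)}$, which proves the second. ∎

## C Lower Bounds

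Call an objective *reference-free* if it is a function of the law of $-\log\pi(y\mid x)$ under $P$ and is nondecreasing in the stochastic order. Call it *token-level* if it is any function of the joint law of
$$\big(h,\ \pi_0(y_h\mid x,y_{<h}),\ \pi(y_h\mid x,y_{<h})\big),$$
where $h$ is uniform on $[H]$. We consider objectives that attain their minimum.

**Theorem 2 (Formal).** *Let $H\ge30$. Each claim holds for a binary linear class with $d\le2$ and $R=3/2$ that contains $\pi_0$.*

1. ***The TailSFT factor is tight.*** *Let $k\ge1$, $3\le B\le H$, and $\rho=\varepsilon\max(B,H^{1/(k+1)})\le\frac14$. There is an instance with a $(2\varepsilon,B)$-comparator on which, for all $b\ge2k$, every maximizer of $J$ has $\mathrm{Cov}_2\ge\rho/48$.*
2. ***The base model is needed.*** *Let $\varepsilon H\le\frac14$. There is an instance with a $(2\varepsilon,1)$-comparator on which every reference-free objective has a minimizer with $\mathrm{Cov}_2\ge\varepsilon H/120$. If the objective is strictly increasing, this holds for every minimizer.*
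3. ***Sequence-level filtering is needed.*** *Let $\varepsilon H\le\frac14$. There is an instance with a $(2\varepsilon,1)$-comparator on which every token-level objective has a minimizer with $\mathrm{Cov}_{6/5}\ge\varepsilon H/2$.*

By (1), the same bounds hold for $\mathrm{Hel}$ up to constants.

### C.1 Proof of Theorem 2

Tokens are $\pm$, and $\Theta=[0,3]^d$. A token with *logit* $t$ equals $+$ with probability $\sigma(t)=1/(1+e^{-t})$. The base model corresponds to $\theta=0$. Unspecified tokens are fair coins under the data and under every model. Unassigned prompt mass goes to a prompt $\mathsf Z$ made of such tokens, on which $r=0$. In each instance the comparator equals $\pi_{\rm D}$ except on one prompt $\mathsf O$ of mass $\varepsilon$, so its error is at most $2\varepsilon$.

Since $P$ has finite support, $J$ is a finite average of minima of smooth functions. A one-sided directional derivative therefore has the form $J'=\int r'\,dW$. Here $bW(E)$ is the expected number of retained examples from the event $E$, with ties broken by the derivative $r'$.

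**Lemma C.1 (Retained weight).** *Let $b\ge2k\ge2$.*

- *(a) $\Psi(P(E))\le W(E)\le P(E)$, with equality on the left if $E=\{r\ge t\}$.*
- *(b) If $P(\mathsf Z)\ge\frac34$ and $r<0$ on $E$, then $W(E)\ge P(E)/2$.*
- *(c) $\Psi(u)/u^{k+1}$ is nonincreasing.*

**Proof.** For (a), at most $k$ members of $E$ are dropped, and the members of $\{r\ge t\}$ are dropped first. For (b), an example in $E$ is dropped only if at least $b-k\ge b/2$ of the other examples lie outside $\mathsf Z$. By Markov's inequality, this has probability at most $\frac12$. For (c), differentiation gives $\Psi(0)=\Psi'(0)=0$ and $\Psi''(u)\propto u^{k-1}(1-u)^{b-k-1}$. Thus $\Psi''(u)/u^{k-1}$ is nonincreasing, and integrating twice gives the claim. ∎

**Proof of Claim 1.** Suppose first that $H^{1/(k+1)}\ge B$. Let $\eta=\varepsilon\max(1,H^{1/(k+1)}/12)\le\frac1{12}$, and use the following prompts.

| Prompt | Mass | Model | Data |
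|---|---|---|---|
| $\mathsf A$ | $\eta$ | first token has logit $\theta_1-3$ | fair |
| $\mathsf C$ | $\eta$ | first token has logit $\theta_2$ | fair |
| $\mathsf O$ | $\varepsilon$ | all $H$ tokens have logit $\theta_2$ | all $+$ |

The comparator $(3,0)$ has $|\bar r|\le3$, and $P(\mathsf Z)\ge\frac34$. Write $\mathsf A^\pm$ and $\mathsf C^\pm$ for the events that also specify the first token.

Suppose a maximizer has $\mathrm{Cov}_2<\eta/2$. It must cover $\mathsf A^+$ and $\mathsf C^-$, so $\theta_1>3-\log3$ and $\theta_2<\log3$. It then gives the response on $\mathsf O$ probability below $(3/4)^H$, so $\mathrm{Cov}_2\ge\varepsilon$. Hence $\eta>\varepsilon$, which means that $\eta=\varepsilon H^{1/(k+1)}/12$.

Consider increasing $\theta_2$. Then $r'\ge H/4$ on $\mathsf O$, $r'\ge-1$ on $\mathsf C^-$, and $r'\ge0$ elsewhere. Optimality and (a) give $\Psi(\varepsilon)\le2\eta/H$. By (c),
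$$\Psi(2\eta)\le(2\eta/\varepsilon)^{k+1}\cdot\frac{2\eta}H=\frac{2\eta}{6^{k+1}}\le\frac\eta{18}.$$

Now consider decreasing $\theta_1$. Then $r'\ge\frac14$ on $\mathsf A^-$, $r'\ge-1$ on $\mathsf A^+$, and $r'=0$ elsewhere. We have $r>\log5$ on $\mathsf A^+$, while $r<\log\frac32$ outside $\mathsf A^+\cup\mathsf O$. So (a) gives $W(\mathsf A^+)\le\Psi(2\eta)$. Since $r<0$ on $\mathsf A^-$, (b) gives $W(\mathsf A^-)\ge\eta/4$. Hence $J'\ge\eta/16-\eta/18>0$, a contradiction. We conclude that $\mathrm{Cov}_2\ge\eta/2\ge\rho/24$.

Suppose next that $B>H^{1/(k+1)}$. Let $m=\lfloor B/3\rfloor$ and $\eta=m\varepsilon/4$. Keep $\mathsf A$, and remove $\mathsf C$ and $\theta_2$. On $\mathsf O$, let the first $m$ tokens have logit $-\theta_1$ and equal $+$ in the data. The comparator $\theta_1=3$ has $|\bar r|\le3m\le B$, and again $P(\mathsf Z)\ge\frac34$.

If a maximizer has $\mathrm{Cov}_2<\eta/2$, then $\theta_1>0$, so $r<0$ on $\mathsf O$. Decreasing $\theta_1$ gives $r'\ge m/2$ on $\mathsf O$. By (a) and (b), $J'\ge m\varepsilon/4-\eta/2>0$, a contradiction. Hence $\mathrm{Cov}_2\ge m\varepsilon/8\ge\rho/48$. ∎

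**Proof of Claim 2.** Let $d=1$, $m=\lfloor H/30\rfloor\ge H/60$ and $\kappa=5\log2$. On $\mathsf O$, all tokens have logit $\theta$ and equal $+$ in the data. Add prompts $j=m,\dots,2m-1$, each of mass $\varepsilon$. On prompt $j$, the first token has logit $\theta$ and is fair in the data. The next $5j$ tokens are fair, and the rest equal $+$ under both $\pi_0$ and the data. The comparator is $\theta=0$.

Since $\log(1+e^3)<\kappa$, the loss on prompt $j$ lies in $(j\kappa,(j+1)\kappa)$ for every $\theta$. Every $\theta\ge\log3$ has $\mathrm{Cov}_2\ge m\varepsilon/2\ge\varepsilon H/120$.

Take any $\theta<\log3$. Its loss on $\mathsf O$ exceeds $H\log\frac43>2m\kappa$. At parameter $3$, the loss on $\mathsf O$ is $H\log(1+e^{-3})<m\kappa$. Match the prompts
$$(\mathsf O,m,\dots,2m-1)\text{ at parameter }3\qquad\text{with}\qquad(m,\dots,2m-1,\mathsf O)\text{ at }\theta.$$
Matched prompts have equal mass, and each loss in the first list is strictly smaller than its match. The loss law at $3$ is therefore strictly stochastically smaller than the law at $\theta$. If $\theta$ is a minimizer, so is $3$. If the objective is strictly increasing, $\theta$ is not a minimizer. ∎

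**Proof of Claim 3.** The base model is uniform. On $\mathsf O$, all tokens have logit $\theta_2$ and equal $+$ in the data. For each $h\in[H]$, add two prompts.

- Prompt $\mathsf A_h$ has mass $2\varepsilon$. Its $h$-th token has logit $\theta_1$ and equals $+$ with probability $\frac34$ in the data.
- Prompt $\mathsf C_h$ has mass $\varepsilon$. Its $h$-th token has logit $\theta_2$ and is fair in the data.

The comparator $(\log3,0)$ has $|\bar r|\le\log2$. At each position, each coordinate of $\theta$ controls $+$ tokens of mass $3\varepsilon/2$ and $-$ tokens of mass $\varepsilon/2$. A token-level objective is therefore symmetric in $(\theta_1,\theta_2)$, and has a minimizer with $\theta_1\le\theta_2$.

If $\sigma(\theta_1)\le\frac58$, then $\pi_{\rm D}/\pi_\theta\ge\frac65$ whenever the prompt is $\mathsf A_h$ and $y_h=+$. Otherwise $\sigma(\theta_2)>\frac58$, and the same holds whenever the prompt is $\mathsf C_h$ and $y_h=-$. Summed over $h$, either event has mass at least $\varepsilon H/2$. ∎

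## D Analysis of Reweighted TailSFT

Let $\bar\pi=\pi_{\bar\theta}$ be the comparator. For an iterate $\theta$, write
$$u=\theta-\bar\theta,\qquad G=G_\theta,\qquad\bar G=G_{\bar\theta},\qquad V=u^\top Au.$$
For $M\succeq0$, define
$$Z_M=(1+2\bar G^\top M\bar G)\,e^{-2K\operatorname{tr}(MA)}.$$

**Lemma D.1 (Scores and curvature).** *The function $\bar\pi Z_M$ is a sub-policy. With $a=1/(20K)$, every example satisfies*
$$\langle u,G\rangle\ge\log(\bar\pi/\pi_\theta)+V/(2K),\tag{6}$$
$$1-\omega-a\omega V\le\log Z_M+\tfrac c2\operatorname{tr}(MA).\tag{7}$$

**Proof.** Token probabilities under every model in the class are within a factor $K$ of those under $\pi_0$. A variance is a minimum of expected squares, so the same holds for variances. The Hessian of $-\log\pi_\theta(y\mid x)$ is the sum of the conditional feature covariances, and thus lies between $A/K$ and $KA$ on $\Theta$. Taylor's theorem gives (6).

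Under $\bar\pi$, the partial sums $S_h$ of $\bar G$ form a martingale. Its $h$-th increment has conditional covariance at most $KA_h$, where $A_h$ is the $h$-th term of $A$ and depends only on $(x,y_{<h})$. Hence
$$\mathbb E_{\bar\pi}[1+2S_h^\top MS_h\mid x,y_{<h}]\le(1+2S_{h-1}^\top MS_{h-1})\,e^{2K\operatorname{tr}(MA_h)}.$$
Iterating gives $\mathbb E_{\bar\pi}[Z_M\mid x]\le1$.

Finally, $G-\bar G=\tilde Au$ for an averaged Hessian $0\preceq\tilde A\preceq KA$. By Cauchy–Schwarz, $(G-\bar G)(G-\bar G)^\top\preceq K^2VA$. Therefore
$$\begin{aligned}
1/\omega&\le1+2\bar G^\top M\bar G+2K^2V\operatorname{tr}(MA)\\
&\le(1+2\bar G^\top M\bar G)(1+aV)\big(1+40K^3\operatorname{tr}(MA)\big)\\
&\le Z_M(1+aV)\,e^{c\operatorname{tr}(MA)/2}.
\end{aligned}$$
Applying $1-t\le-\log t$ with $t=\omega(1+aV)$ gives (7). ∎

### D.1 Proof of Theorem 3

Condition (4) implies $\operatorname{tr}M\le2/\lambda$. We use Lemma B.2 and (5) with the class
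$$\mathcal P=\Pi\cup\{\bar\pi Z_M:M\succeq0,\ \operatorname{tr}M\le2/\lambda\}.$$
Its log-densities are Lipschitz in at most $d^2$ parameters, with polynomially bounded Lipschitz constants and parameter ranges. Hence $\mathrm{stat}(\mathcal P)\le\varepsilon$ and $n\ge b$ for some $n=\widetilde O(d^2/\varepsilon)$. Also $30\varepsilon\le\gamma\le60\varepsilon$, so (2) gives $L\Psi(4\varepsilon)\le4\varepsilon Le^{-k}\le4\varepsilon$. Thus
$$\mathbb EE_0\le O(\varepsilon),\qquad\mathbb EE_1\le O(B\varepsilon).$$

Note that $\widehat{\mathbb E}[1-s]=\gamma$, and define
$$X=\widehat{\mathbb E}[sV],\qquad Y=\widehat{\mathbb E}[\mathbf 1_{\mathcal T}s\omega V],\qquad m=\widehat{\mathbb E}[\mathbf 1_{\mathcal T}s(1-\omega)].$$
We bound the three parts of $\langle u,g\rangle$ in turn.

*Reweighted typical examples.* Average (7) with weights $\mathbf 1_{\mathcal T}s$. Lemma B.2 for $\nu=\bar\pi Z_M$, together with (4), gives
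$$m-aY\le E_0+\tfrac12(m+\hat q+\lambda).$$
So $m\le2aY+2E_0+\hat q+\lambda$. Now apply (6), and Lemma B.2 with $\nu=\pi_\theta$ and $w=s\omega$. Since $10a=1/(2K)$,
$$\widehat{\mathbb E}[\mathbf 1_{\mathcal T}s\omega\langle u,G\rangle]\ge\tfrac12\mathrm{Hel}(\pi_\theta)-E_0-5m+\frac Y{2K}\ge\tfrac12\mathrm{Hel}(\pi_\theta)-11E_0-5\hat q-5\lambda.$$

*Reweighted atypical examples.* We have $2\lambda\|u\|^2\le\varepsilon$. By Cauchy–Schwarz, (3) and the AM–GM inequality,
$$\big|\widehat{\mathbb E}[\mathbf 1_{\mathcal T^c}s\omega\langle u,G\rangle]\big|\le\sqrt{\hat q\,(cX+\varepsilon)}\le\frac{\tau X}{2K}+\varepsilon+\frac{Kc\,\hat q}{2\tau}.$$

*The TailSFT gradient.* By the definition of $s$, we have $\widehat{\mathbb E}[s\,r_{\pi_\theta}]=J_n(\pi_\theta)$ and $\widehat{\mathbb E}[s\bar r]\ge J_n(\bar\pi)$. Then (6) and (5) give
$$\tau\,\widehat{\mathbb E}[s\langle u,G\rangle]\ge\frac{\tau X}{2K}-\tau E_1.$$

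When we add the three bounds, the terms in $X$ cancel. At every iterate,
$$\langle\theta-\bar\theta,g\rangle\ge\tfrac12\mathrm{Hel}(\pi_\theta)-E_2,\qquad E_2=11E_0+5\hat q+5\lambda+\varepsilon+\frac{Kc\,\hat q}{2\tau}+\tau E_1.$$
The variable $E_2$ does not depend on $\theta$, and $\tau=B^{-1/2}$ gives $\mathbb EE_2\le O(K^4\sqrt B\,\varepsilon)$.

We have $\|g\|\le4UH$. With step size $1/(2H\sqrt T)$, the regret bound for projected online gradient descent (Zinkevich, 2003) gives
$$\frac1T\sum_{t=1}^T\langle\theta_t-\bar\theta,g_t\rangle\le\frac{8U^2H}{\sqrt T}.$$
Taking $T=\lceil(8U^2H/\varepsilon)^2\rceil$ proves the error bound.

It remains to implement the steps. The $s_i$ are hypergeometric tail probabilities. For step 2, consider the concave function
$$F(M)=\widehat{\mathbb E}\big[s\log(1+G^\top MG)-c\,s\operatorname{tr}(MA)\big]-\lambda\operatorname{tr}M,\qquad M\succeq0.$$
Conditions (3) and (4) say that $\nabla F(M)\preceq\lambda I$ and $\langle\nabla F(M),M\rangle\ge-\lambda$. The gradient is $\beta$-Lipschitz in the Frobenius norm, with $\beta=(2UH)^4$. A maximizer $M^\star$ exists because of the trace penalty, and $\langle\nabla F(M^\star),M^\star\rangle=0$ gives $\operatorname{tr}M^\star\le1/\lambda$.

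Projected gradient ascent on $\{M\succeq0:\operatorname{tr}M\le1/\lambda\}$ therefore finds a $\zeta$-optimal $M$ in time polynomial in the parameters and $1/\zeta$. Let $D$ be either $-M$ or $vv^\top$ for a unit vector $v$. For $\zeta\le1$ the matrix $M+\sqrt\zeta D$ is positive semidefinite, so near-optimality and smoothness give
$$\langle\nabla F(M),D\rangle\le\sqrt\zeta\,\big(1+\beta\|D\|_F^2/2\big).$$
This is at most $\lambda$ for an inverse-polynomial $\zeta$, which yields (3) and (4). ∎

### D.2 Proof of Corollary 1

We use the following guarantee for the $\rho$-estimator (Baraud and Birgé, 2018; Rohatgi et al., 2025). Given $m$ fixed policies and $n'$ fresh examples, it uses pairwise likelihood comparisons to select a policy with
$$\mathrm{Hel}\le C\Big(\min_{j\le m}\mathrm{Hel}(\pi_j)+\frac{\log(20m)}{n'}\Big)$$
with probability at least $19/20$.

Run Algorithm 1 for each dyadic $B\in[1,2L]$ and each dyadic $\varepsilon\le1/60$ down to a sufficiently small multiple of $\delta/\sqrt L$. Select among the outputs with the $\rho$-estimator.

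Fix $\theta$ that nearly attains the infimum. If $\mathrm{Hel}(\pi_\theta)>1/64$, the bound is trivial. Otherwise, round $(\mathrm{Hel}(\pi_\theta),B(\theta))$ up to the grid. By Theorem 3 and Markov's inequality, the corresponding run has the required error with probability $19/20$. A union bound proves the guarantee.

For hardness, we use Theorem 2 of Jiang et al. (2026), which concerns binary tokens with uniform $\pi_0$, $R=1$ and $U=\sqrt d$. Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, it gives constants $c_0,\delta_0,C_0>0$ with the following property. For each $H=C_0j^2$ with integer $j\ge2$, no proper learner running in time polynomial in $d$ guarantees
$$\mathrm{Hel}(\hat\pi)\le\delta_0+c_0\sqrt H\inf_\theta\mathrm{Hel}(\pi_\theta)$$
with probability $9/10$. Every such instance has $B(\theta)\le2H$, so a factor $o(\sqrt B)$ would contradict this theorem for a sufficiently large fixed $H$. ∎
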